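# MINIMAL TRAVEL CAN SAVE OR COST QUADRATICALLY MANY SAMPLING STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A metric-path discrete flow model can be sampled with many different rates. Recent work replaces the default kinetic-optimal (KO) rate by the travel-optimal (TO) rate, which moves probability over the shortest expected distance. We study how much this replacement can change the number of one-jump Euler steps when the denoiser is exact. For sequence length $N\ge2$ and total variation error $\delta\le1/20$, we construct one data distribution and two Euclidean codebooks of size $\mathrm{poly}(N/\delta)$. On the first codebook, $O(\delta^{-1}\log(N/\delta))$ steps suffice for KO, while TO needs $\Omega(N^2/\delta)$, although their fluxes are almost identical. On the second, the roles are reversed. The lower bounds concern the final sample and hold on every grid whose steps are at most 1% of the inverse-temperature horizon. The separations cover both exact TO, with ties broken by maximum entropy, and its row-Sinkhorn relaxation. A general upper bound shows that the exponent 2 is the largest possible between KO and exact TO when the horizon times the squared codebook diameter is polylogarithmic, as it is in our examples.

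## 1 INTRODUCTION

Metric-induced probability paths (Shaul et al., 2025) generate a token by concentrating a Gibbs distribution around it in an embedding space. The path determines the denoiser, but it leaves open the rate of the Markov chain used for sampling (Campbell et al., 2024). Anonymous (2027) use this freedom to minimize the distance that probability travels. They bound the sampling error in terms of travel and jump intensity, and report better images and videos than with the default KO rate.

An upper bound alone does not say how much can be gained in this way, or whether the rate with the smaller bound is the better one. The lower bounds known to us do not compare rates either. They study a fixed rate (Dmitriev et al., 2026; Liang et al., 2026; Wan et al., 2026), or they compare different corruption processes with different denoisers (Chen & Wang, 2026).

We hold the path, the exact denoiser and the integrator fixed, and change only the rate. On one explicit codebook, minimal travel lowers the number of steps at fixed small error from $\Omega(N^2)$ to $O(\log N)$. On another codebook, for the same data, it raises that number from $O(\log N)$ to $\Omega(N^2)$ (Theorem 1). In the latter example, the two exact chains have almost the same expected travel, and the same holds for every other bounded cost per jump (Proposition 3). They differ in how they treat rare states, which the discretized sampler visits often. For KO and exact TO, a quadratic gap is the largest possible up to logarithms whenever the normalized horizon is polylogarithmic (Proposition 1).

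These are worst-case constructions. The vocabulary size and the embedding dimension are polynomials of large degree, and we require each step to cover at most 1% of the horizon. We make no claim about trained models at the budgets of 4 to 32 steps tested by Anonymous (2027).

## 2 Preliminaries

### 2.1 Metric paths and their rates

A codebook assigns distinct Euclidean vectors $e_b$ to $S$ tokens. Write $c(b,b')=\|e_b-e_{b'}\|$, $d=c^2$, and $d_{\max}=\max d$. We use the inverse temperature $\beta$ as time. For a data distribution $P$ on sequences of length $N$, the conditional and marginal paths are

$$p_\beta(b\mid a)=\frac{e^{-\beta d(b,a)}}{Z_\beta(a)},\qquad P_\beta(x)=\sum_{a^1,\dots,a^N}P(a^1,\dots,a^N)\prod_i p_\beta(x^i\mid a^i).$$

Fix $a$ and $\beta$, abbreviate $p=p_\beta(\cdot\mid a)$, and let $\bar d=\sum_b p(b)d(b,a)$. Then $\partial_\beta p=\nu-\mu$, where

$$\mu(b)=p(b)[d(b,a)-\bar d]_+,\qquad \nu(b)=p(b)[\bar d-d(b,a)]_+ .$$

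We compare three conditional rates for a jump $b\to b'$:

$$R^{\rm KO}=p(b')[d(b,a)-d(b',a)]_+,\qquad R^{\rm TO}=\frac{\gamma^\star(b,b')}{p(b)},$$

$$R^{\rm RS}=[d(b,a)-\bar d]_+\,\frac{\nu(b')e^{-c(b,b')/\varepsilon}}{\sum_{b''}\nu(b'')e^{-c(b,b'')/\varepsilon}} .$$

Here $\gamma^\star$ is a coupling of $\mu$ and $\nu$ with minimal $c$-cost. Among such couplings we always take the unique one of maximum entropy. RS is the row-Sinkhorn rate of Anonymous (2027).

The *intensity* of a rate is $\Lambda(b\mid a)=\sum_{b'\ne b}R(b'\mid b,a)$, and its *flux* is $J_\beta(b,b'\mid a)=p(b)R(b'\mid b,a)$ for $b'\ne b$. KO and TO generate the path, meaning that the net flux into each token $b$ is $\partial_\beta p(b)$. Jensen's inequality gives

$$\Lambda^{\rm TO}=\Lambda^{\rm RS}=[d(b,a)-\bar d]_+\le\Lambda^{\rm KO}\le d_{\max}.\tag{1}$$

### 2.2 The one-jump sampler

Fix a grid $0=\beta_0<\dots<\beta_K=T$, with steps $h_k=\beta_{k+1}-\beta_k$ and mesh $h=\max_k h_k$. The sampler starts from independent uniform tokens $X_0$. At step $k$, each coordinate $i$ independently does the following.

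1. It draws a *prediction* $\hat a^i$ from the exact posterior of $a^i$ given $X_k$ at time $\beta_k$.
2. With probability $1-\exp(-h_k\Lambda(X_k^i\mid\hat a^i))$, it jumps to a token drawn proportionally to $R(\cdot\mid X_k^i,\hat a^i)$. The rate is evaluated at $\beta_k$.

With RS, this is Algorithm 1 of Anonymous (2027). With KO, it is their time-corrected baseline, which equals the default always-valid Euler sampler when $\beta$ is linear in time. We write $\operatorname{err}(R)=\mathrm{TV}(\mathcal L(X_K),P)$.

## 3 Problem and Motivation

### 3.1 How much can the rate matter?

The error bound of Anonymous (2027, Corollary 2) contains a term of order $N^2/K$ and assumes that the rate is Lipschitz in time. An optimal coupling need not vary continuously, so we record a version without that assumption.

**Proposition 1 (Quadratic ceiling).** *For every codebook, every data distribution, and every rate that generates the path with intensity at most $d_{\max}$,*

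$$\mathrm{TV}(\mathcal L(X_K),P_T)\le 2N^2d_{\max}^2\sum_k h_k^2 .$$

Thus KO and TO both come within $\delta$ of $P_T$ after $\lceil2(NTd_{\max})^2/\delta\rceil$ uniform steps. When the normalized horizon $Td_{\max}$ is polylogarithmic and $\delta$ is fixed, neither can beat the other by more than a factor $\widetilde O(N^2)$. We show that each can beat the other by this much, up to logarithms.

### 3.2 Simultaneous jumps and their repair

In our data, each token carries two labels, and a noisy token shows only one of them. The sum of the shown labels must lie in a sparse set. When one token switches to its other label, the denoiser keeps this constraint satisfied. When two tokens switch in the same step, their independent predictions almost always break it. If a constant fraction of the tokens switch, avoiding this event is a birthday problem and takes $\Omega(N^2)$ steps.

To favor TO, we place tokens that show the same label close together. TO then avoids switching, while KO switches half of the tokens.

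To favor KO, we force every token to switch, so both samplers break the constraint. The denoiser explains the violation by giving one token a corrected label together with a rare attribute. KO lands on a token that keeps the correction and forgets the attribute. The nearest destination, which TO selects, records the attribute, and it then appears in the output.

## 4 The Construction

Fix a sufficiently large integer $n$, and let $2\le N\le n$. All implicit constants are absolute.

### 4.1 An alternating checksum

Let $M$ be the power of two in $[n^4,2n^4)$, and set

$$\mathbb G=\mathbb F_M^2,\qquad q=M^2,\qquad A=\{(s,s^3):s\in\mathbb F_M\},\qquad \kappa=qn^4 .$$

Addition in $\mathbb G$ has characteristic two. The *clean tokens* are the elements $(u,v,r)$ of $\mathcal C=\mathbb G\times\mathbb G\times\{0,\dots,\kappa\}$. We call $u$ and $v$ the *labels* on *sides* $U$ and $V$, and we call $r$ the *key*.

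Throughout, $\alpha$ and $\alpha'$ denote independent uniform elements of $A$. Define a law $\Pi$ on label arrays by drawing $u\in\mathbb G^N$ uniformly subject to $\sum_i u^i=\alpha$ and setting $v^i=u^i+\alpha+\alpha'$.

**Lemma 1 (Checksum law).**

*(a) Choose any side at each coordinate. Then $\Pi$ can be generated by drawing the chosen labels $y$ uniformly subject to $\sum_i y^i=\alpha$, and setting the other labels to $y^i+\alpha+\alpha'$. In particular, any $N-1$ labels at distinct coordinates are independent and uniform.*

*(b) For every $w\in\mathbb G$, $\Pr(w+\alpha+\alpha'\in A)\le3/M$.*

*(c) If $y,\tilde y\in\mathbb G^N$ both have sums in $A$, there are bijections $\psi_i$ of $\mathbb G$ with $\psi_i(y^i)=\tilde y^i$ such that applying $\psi_i$ to both labels of each coordinate $i$ preserves $\Pi$.*

**The data.** To sample from $P$, first draw labels from $\Pi$. Independently give each token key $0$ with probability $1-n^{-4}$, and a uniform nonzero key otherwise. Finally, with probability $\xi=n^{-14}$, independently replace each token by a uniform element of $\mathcal C$.

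Let $P^\circ$ be the law with labels from $\Pi$ and all keys zero. Then

$$\mathrm{TV}(P,P^\circ)=O(n^{-3}),\qquad P(a^i\mid (a^j)_{j\ne i})\ge \xi/|\mathcal C|\quad\text{on }\mathcal C^N.\tag{2}$$

### 4.2 Two codebooks

We define codebooks $\mathcal V_{\rm loss}$ and $\mathcal V_{\rm gain}$, named for the effect of minimizing travel. Both contain $\mathcal C$ as level $0$. A level-0 token is *compatible* only with itself. Every other token is a copy of one of the *symbols* in the table below, where $y\in\mathbb G$, $\sigma\in\{U,V\}$ and $0\le j\le\kappa$.

The features use mutually orthogonal vectors $f_{\sigma,y}$, $g_j$, $g_{y,j}$ and $g_*$. The vector $g_*$ has squared length $1/16$, and the others have squared length $1/8$.

| Codebook | Level | Symbol | Compatible with $(u,v,r)$ if | Weight | Feature |
|---|---|---|---|---|---|
| both | 3 | blank | always | $1$ | $0$ |
| gain | 2 and 1 | side symbol $(\sigma,y)$ | its label on side $\sigma$ is $y$ | $1/2$ | $f_{\sigma,y}+g_*$ |
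| loss | 2 | cross $(y,j)$ | $u=y$ or $r=j$ | $1/(\kappa+q)$ | $f_{U,y}+g_j-g_{y,j}+g_*$ |
| loss | 1 | side symbol $(V,y)$ | $v=y$ | $\kappa/(\kappa+q)$ | $f_{V,y}+g_*$ |
| loss | 1 | flag $[j]$ | $r=j$ | $q/(\kappa+q)$ | $g_j$ |

**Multiplicities.** Let $Q=(2(\kappa+q))^{C_0}$ for a large absolute integer $C_0$, and put

$$(s_0,s_1,s_2,s_3)=(1,Q^{30},Q^{50},Q^{60}).$$

The number of copies of a symbol at level $\ell$ is $s_\ell$ times its weight. At each level, the weights of the symbols compatible with a given $a\in\mathcal C$ sum to one. Hence the *shell* $\mathcal S_\ell(a)$ of compatible level-$\ell$ tokens has exactly $s_\ell$ elements. The whole level has at most $n^{O(1)}s_\ell$ tokens.

We call a quantity *negligible* if it is at most $n^{O(1)}Q^{-\Omega(1)}$, with exponents independent of $C_0$. We choose $C_0$ so that all such quantities below are at most $n^{-10}$.

**Embedding.** Put $e_{(u,v,r)}=f_{U,u}+f_{V,v}+g_r+g_{u,r}$, which has squared length $1/2$. Embed each other token as its feature plus a vector in a new orthogonal direction. Choose that vector so that the total squared length is $3/4$, $7/4$ or $5/2$ at levels $1$, $2$ and $3$, respectively.

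At levels 1 and 2, $\langle e_b,e_a\rangle$ equals $1/8$ if $b$ is compatible with $a\in\mathcal C$, and $0$ otherwise. Distinct clean tokens have squared distance at least $1/4$. Consequently, for every $b$ of level $\ell$ and every $a\in\mathcal C$,

$$d(b,a)=\ell\ \text{ if } b\in\mathcal S_\ell(a),\qquad d(b,a)\ge\ell+\tfrac14\ \text{ otherwise}.\tag{3}$$

The multiset of distances from $a$ is the same for all $a\in\mathcal C$, so $Z_\beta(a)$ is constant on $\mathcal C$. All inner products are nonnegative, so $d_{\max}=5$.

**Nearest destinations.** For $b\in\mathcal S_\ell(a)$, let $F_a(b)$ be the set of tokens in $\mathcal S_{\ell-1}(a)$ nearest to $b$. For $\ell=1,3$, this is the whole shell. For $\ell=2$, the squared distance is $5/2$ minus twice the inner product of the features.

- In $\mathcal V_{\rm gain}$, that inner product is $3/16$ for the same side and $1/16$ for the other side. So $F_a(b)$ consists of the level-1 copies of the same symbol $(\sigma,y)$.
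- In $\mathcal V_{\rm loss}$, with $a=(u,v,r)$, a cross $(y,j)$ has inner product $1/16$ with $(V,v)$ and $\mathbf 1\{j=r\}/8$ with $[r]$. So $F_a(b)$ consists of the copies of $[r]$ if $j=r$, and of $(V,v)$ otherwise.

Every other token of the shell is farther from $b$ by at least $1/32$ in the metric $c$. Moreover, the weights ensure that

$$b\sim\mathrm{Unif}\,\mathcal S_\ell(a),\quad b'\sim\mathrm{Unif}\,F_a(b)\quad\Longrightarrow\quad b'\sim\mathrm{Unif}\,\mathcal S_{\ell-1}(a).\tag{4}$$

In $\mathcal V_{\rm loss}$, this holds because exactly $q$ of the $\kappa+q$ compatible crosses have $j=r$.

### 4.3 Reduction to symbols

Set $W=\ln Q$, $T=40W$ and $\varepsilon=10/W$. Define

$$(B_3,B_2,B_1)=(10W,20W,30W),\qquad I_\ell=[B_\ell-W,B_\ell+W],\qquad\lambda(t)=\frac{e^t}{1+e^t}.$$

The path moves from shell $\ell$ to shell $\ell-1$ during the window $I_\ell$.

**Lemma 2 (Rates on a shell).** *Let $a\in\mathcal C$, $\ell\ge1$ and $b\in\mathcal S_\ell(a)$. If $\beta<B_\ell-W$, all three intensities at $b$ are negligible. If $\beta\in I_\ell$, they equal $\lambda(\beta-B_\ell)$ up to a negligible error. In the latter case, up to negligible total variation, the destination is uniform on $\mathcal S_{\ell-1}(a)$ for KO and uniform on $F_a(b)$ for TO and RS.*

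This suggests a *symbolic sampler*, which ignores the distinction between copies. It starts with all coordinates blank and runs phases $3,2,1$ in this order. Phase $\ell$ consists of the steps with $\beta_k\in I_\ell$. In such a step, each remaining level-$\ell$ symbol jumps independently with probability

$$\rho_k=1-\exp\big(-h_k\lambda(\beta_k-B_\ell)\big),$$

except that $\rho_k=1$ in the last step of the phase.

A jumping coordinate independently draws $\hat a^i$ from its marginal under $P$ conditioned on compatibility with the entire current state. Under *uniform routing*, it moves from $b$ to the symbol of a uniform token of $\mathcal S_{\ell-1}(\hat a^i)$. Under *nearest routing*, it uses $F_{\hat a^i}(b)$ instead.

**Proposition 2 (Symbolic sampler).** *Suppose $K\le n$ and $h\le T/100$. On either codebook, up to negligible total variation, KO has the output law of uniform routing, and both TO and RS have the output law of nearest routing.*

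### 4.4 What the denoiser predicts

Call a symbolic state *ordinary* if it has no flag, all its crosses have $j\ne0$, all its clean tokens have key $0$, and it does not contain both a blank and a clean token.

A side symbol $(\sigma,y)$ *shows* $y$ on side $\sigma$, a cross $(y,j)$ shows $y$ on side $U$, and a clean token shows both its labels. An ordinary state is *valid* if some array in the support of $\Pi$ agrees with all shown labels. By Lemma 1(a), an ordinary state with a blank is valid. If all its symbols have level 1 or 2, each shows one label $y^i$, and the state is valid exactly when its *checksum* $z=\sum_i y^i$ lies in $A$.

**Lemma 3 (Predictions).** *At an ordinary state, each prediction $\hat a^i$ of the symbolic sampler has the following law, up to total variation $O(n^{-4})$.*

*(a) If the state is valid, the key is $0$ and the labels follow $\Pi$ conditioned on all shown labels. In particular, if all symbols have level 1 or 2, the hidden label is $y^i+z+\alpha'$.*

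*(b) Suppose the state is invalid and all symbols have level 1 or 2. Let $D$ be the set of coordinates holding crosses, or the set of all coordinates if there is no cross. Declare coordinate $i$ **blamed** with probability $\mathbf 1\{i\in D\}/|D|$.*

- *If it is not blamed, it gets key $0$, keeps its shown label, and has hidden label $y^i+\alpha+\alpha'$.*
- *A blamed cross $(y^i,j)$ has prediction $(y^i+z+\alpha,\ y^i+z+\alpha',\ j)$.*
- *A blamed side symbol has a uniform compatible prediction. Its hidden label is therefore uniform.*

## 5 Theoretical Analysis

We can now state the separation. Define the birthday bound

$$\Psi=1-\exp\!\Big(-\frac{N(N-1)}{2K}\Big).$$

**Theorem 1 (Separation in both directions).** *There is an absolute constant $C$ with the following property. For all integers $n\ge C$ and $2\le N\le n$, and every $\varepsilon>0$, there are a data distribution $P$, a horizon $T$ and two Euclidean codebooks, each satisfying*

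$$S\le n^C,\qquad Td_{\max}\le C\ln n,\qquad \mathrm{TV}(P_T,P)\le1/n,$$

*such that the sampler of Section 2.2 obeys the following bounds on every grid with $K\le n$ and $h\le T/100$. Here $R$ is either maximum-entropy TO or RS with parameter $\varepsilon$.*

*(a) On $\mathcal V_{\rm loss}$,*

$$\operatorname{err}({\rm KO})\le Chd_{\max}+\frac1n,\qquad \operatorname{err}(R)\ge\Psi-\frac1n .$$

*(b) On $\mathcal V_{\rm gain}$,*

$$\operatorname{err}(R)\le Chd_{\max}+\frac1n,\qquad \operatorname{err}({\rm KO})\ge\frac\Psi4-\frac1n .$$

The proof is in Appendix B.6. The slow sampler almost always fails if any two tokens switch sides in the same step. The fast sampler needs only two particular jumps to occur alone. One is the last jump of a phase, which sets the checksum. The other is the first jump to a clean token, which determines all hidden labels. Each of these jumps shares its step with another with probability $O(h)$, regardless of $N$.

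**Corollary 1 (Step complexity).** *For $N\ge2$, $0<\delta\le1/20$ and $\varepsilon>0$, the two codebooks can be chosen with size $\mathrm{poly}(N/\delta)$ so that the following holds in both parts of Theorem 1. The fast rate reaches error $\delta$ in $O(\delta^{-1}\log(N/\delta))$ uniform steps. The slow rate needs at least $N(N-1)/(32\delta)$ steps on every grid of mesh at most $T/100$.*

In particular, the $N^2/K$ dependence in the general error bound cannot be improved beyond logarithms, even for the exact minimal-travel rate. Since TO and RS behave alike here, the failure of RS is not caused by its relaxation of the target marginal.

One might hope to anticipate this failure by measuring travel differently. The next result shows that no bounded cost per jump distinguishes the two rates by more than a vanishing amount.

**Proposition 3 (Nearly identical fluxes).** *On $\mathcal V_{\rm loss}$, every $a\in\mathcal C$ satisfies*

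$$\int_0^T\big\|J^{\rm KO}_\beta(\cdot,\cdot\mid a)-J^{\rm TO}_\beta(\cdot,\cdot\mid a)\big\|_1\,d\beta\le n^{-3}.$$

*Hence, for any cost of a token jump with values in $[0,1]$, the expected total costs of the two exact chains on sequences differ by at most $n^{-2}$.*

## 6 Conclusion

With an exact denoiser and the one-jump integrator, minimizing travel can save or cost quadratically many steps on grids of mesh at most $T/100$. For KO and exact TO, this exponent is optimal at polylogarithmic normalized horizon. In the example where TO loses, the decisive difference lies on states that the exact chain rarely visits, so expected travel barely registers it. Our construction needs a large vocabulary, and it leaves open how large the gap can be on a fixed codebook.

## A Related Work

**Choosing the rate.** Campbell et al. (2024) vary the rate of a fixed path by adding a detailed-balance term, and Shaul et al. (2025) derive the KO rate. The closest work is Anonymous (2027), from which we take the TO and RS rates. Its authors also remark that extra movement may provide self-correction. Guo et al. (2026) characterize the minimal jump activity of a path and locate the excess activity of KO. Yuan et al. (2026) show that stochastic transitions can contract errors while preserving the marginals. Theorem 1(a) is an instance of self-correction, in which the repair costs almost no extra activity or travel along the exact path and saves quadratically many steps.

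**Lower bounds and separations.** Dmitriev et al. (2026) prove a nearly linear step bound for $\tau$-leaping in uniform diffusion, with a matching algorithm-dependent lower bound. Wan et al. (2026) give quadratic upper bounds for Euler sampling on mixture paths and a one-step lower bound on the divergence between path laws. Liang et al. (2026) bound the final error of masked Euler sampling from below by counting simultaneous updates, an idea we also use. Their construction scales as $N\min\{N,\log S\}$, which is nearly linear for polynomial vocabularies. Chen & Wang (2026) separate $\widetilde O(\sqrt N)$ from $\widetilde\Omega(N)$ queries across different corruption processes. Their lower bound applies to all algorithms and uses an approximate oracle. Ours applies to a specific integrator, uses the exact denoiser, and gives a nearly quadratic gap within one model.

**Ingredients.** Parity constraints are standard tests of parallel decoding (e.g., Jiang et al., 2025). Our alternating checksum is modeled on the binary spike of matroid theory (Oxley, 2011). The graph of the cube map is a classical set with few additive coincidences (Nyberg, 1993).

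## B Proofs

### B.1 Proof of Proposition 1

Consider step $k$, and put $\beta=\beta_k$ and $t=h_kd_{\max}$. Given the state $x$, coordinate $i$ has next-token law $\delta_{x^i}+\Delta_i$, where $\|\Delta_i\|_1\le2t$. Let $R^i$ be its posterior-averaged generator row. Since $0\le s-1+e^{-s}\le s^2/2$ for $s\ge0$, we have $\|\Delta_i-h_kR^i\|_1\le t^2$.

Telescoping the product of the coordinate laws shows that it differs from its linear part in the $\Delta_i$ by at most $\sum_i(i-1)(2t)^2$ in $\ell_1$. Thus the sampler kernel $\widehat P_k$ and the sequence generator $R_\beta$ satisfy

$$\|\widehat P_k(x,\cdot)-\delta_x-h_kR_\beta(x,\cdot)\|_1\le2N(N-1)t^2+Nt^2\le2N^2t^2.$$

Bayes' rule and the product rule give $P_\beta R_\beta=\partial_\beta P_\beta$ (Gat et al., 2024, Theorem 2).

Given a clean sequence, the path is a Gibbs family with energy $E(x)=\sum_i d(x^i,a^i)$. Its second derivative is its density times $(E-\mathbb EE)^2-\operatorname{Var}E$. This has $\ell_1$ norm at most $2\operatorname{Var}E\le Nd_{\max}^2/2$. Taylor's formula now yields

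$$\|P_{\beta_k}\widehat P_k-P_{\beta_{k+1}}\|_1\le(2N^2+N/4)t^2.$$

Markov kernels contract $\ell_1$, so summing over $k$ proves the claim. □

### B.2 Proof of Lemma 1

(a) Given $\alpha,\alpha'$, the chosen labels are a translate of $u$. They are uniform subject to having sum $\alpha$ if an even number of sides are $V$, and sum $\alpha'$ otherwise. In the second case, exchange the names of $\alpha$ and $\alpha'$.

(b) Write $w=(w_1,w_2)$, $\alpha=(s,s^3)$ and $\alpha'=(t,t^3)$. The event is

$$(w_1+s+t)^3+s^3+t^3+w_2=0.$$

This polynomial in $(s,t)$ has degree three, since its coefficient of $s^2t$ is one. By the Schwartz–Zippel bound, it vanishes with probability at most $3/M$.

(c) Let the two sums be $(s,s^3)$ and $(s+t,(s+t)^3)$. The map $L(w_1,w_2)=(w_1,w_2+tw_1^2+t^2w_1)$ is an additive bijection. The map $w\mapsto Lw+(t,t^3)$ permutes $A$, shifting the first coordinate by $t$.

Set $\tau_i=\tilde y^i+Ly^i$ and $\psi_i(w)=Lw+\tau_i$. Then $\sum_i\tau_i=(t,t^3)$. The maps $\psi_i$ therefore send the uniform array with parameters $(\alpha,\alpha')$ to the uniform array with parameters $(L\alpha+(t,t^3),\,L\alpha'+(t,t^3))$. This preserves $\Pi$. □

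### B.3 Proof of Lemma 2

**Step 1: shell masses and intensities.** Let $w_\ell=p_\beta(\mathcal S_\ell(a)\mid a)$. By (3),

$$w_{\ell-1}/w_\ell=e^{\beta-B_\ell},\tag{5}$$

and the incompatible tokens of level $\ell$ have mass at most $n^{O(1)}e^{-\beta/4}w_\ell$.

If $\beta<B_\ell-W$, the levels below $\ell$ have total mass at most $n^{O(1)}/Q$. Only their tokens can be closer to $a$ than $b$ is. Thus $\Lambda^{\rm KO}(b\mid a)$ is negligible, and (1) covers the other two rates.

Now let $\beta\in I_\ell$. Since $\beta\ge9W$, the mass outside $\mathcal S_\ell\cup\mathcal S_{\ell-1}$ is $O(Q^{-2})$. By (5), $w_{\ell-1}=\lambda(\beta-B_\ell)+O(Q^{-2})$ and $w_\ell w_{\ell-1}=\Omega(1/Q)$. Also,

$$\Lambda^{\rm KO}(b\mid a)=w_{\ell-1}+O(Q^{-2}),\qquad \ell-\bar d=w_{\ell-1}+O(Q^{-2}),\qquad \bar d-(\ell-1)=w_\ell+O(Q^{-2}).$$

This proves the claims about intensities. It also shows that the normalized outflow $\bar\mu$ and inflow $\bar\nu$ are within $O(1/Q)$ of the uniform laws on $\mathcal S_\ell$ and $\mathcal S_{\ell-1}$, respectively. Both are constant on each shell.

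**Step 2: KO and RS.** The KO rate from $b$ is constant on $\mathcal S_{\ell-1}$, with total $\Omega(1/Q)$ there and $O(Q^{-2})$ elsewhere. This proves its claim.

The RS weights are constant on $F_a(b)$, which contains at least an $n^{-O(1)}$ fraction of the shell. Relative to their total, the rest of the shell has weight at most $n^{O(1)}e^{-1/(32\varepsilon)}=n^{O(1)}Q^{-1/320}$. Since $c<3$, the tokens outside the shell have relative weight at most $n^{O(1)}e^{3/\varepsilon}/Q=n^{O(1)}Q^{-7/10}$. Both quantities are negligible.

**Step 3: TO.** Let $\bar\gamma$ be $\gamma^\star$ normalized to mass one. Let $c_*$ be the average distance from $b\in\mathcal S_\ell$ to $F_a(b)$. By (4), the two uniform laws have a coupling of cost $c_*$. The metric is bounded, so the triangle inequality for transport distance gives

$$\operatorname{cost}(\bar\gamma)\le c_*+O(1/Q).$$

On the other hand, $\bar\gamma$ gives mass $1-O(1/Q)$ to $\mathcal S_\ell\times\mathcal S_{\ell-1}$, and its first marginal is within $O(1/Q)$ of uniform. Hence

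$$\operatorname{cost}(\bar\gamma)\ge c_*-O(1/Q)+\tfrac1{32}\,\bar\gamma\{b\in\mathcal S_\ell,\ b'\notin F_a(b)\}.$$

The last event therefore has mass $O(1/Q)$.

Permuting the copies of a symbol is an isometry that fixes $a$. By uniqueness, $\bar\gamma$ is invariant under these permutations. The copies of each symbol in $\mathcal S_\ell$ have $\bar\mu$-mass at least $n^{-O(1)}$. It follows that each individual normalized row $b\in\mathcal S_\ell$ has negligible mass outside $F_a(b)$.

For $\ell\le2$, invariance also makes the row constant on $F_a(b)$. For $\ell=3$, all blanks have the same row, which must be within $O(1/Q)$ of $\bar\nu$. □

### B.4 Proof of Proposition 2

**Step 1: the posterior.** Suppose that $\beta\ge9W$ or that the state $x$ is all blank. Given the other clean tokens, the posterior of $a^i$ is proportional to

$$P(a^i\mid(a^j)_{j\ne i})\,e^{-\beta d(x^i,a^i)}.$$

Every token is compatible with some element of $\mathcal C$. By (2) and (3), the probability that $a^i$ is incompatible with $x^i$ is at most $|\mathcal C|\xi^{-1}Q^{-2}$. So, outside a negligible posterior event, all coordinates are compatible. The likelihood is constant on the compatible sequences. Thus the posterior is negligibly far from $P$ conditioned on compatibility.

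**Step 2: completion of a phase.** We have $h\le0.4W$. The first grid point at or after $B_\ell$ is at most $B_\ell+0.4W$, and the last one in $I_\ell$ is at least $B_\ell+0.6W$. The steps between them have total length at least $0.2W$ and satisfy $\lambda\ge1/2$. A symbol therefore survives until the forced last step with probability at most $Q^{-1/10}$.

**Step 3: coupling.** The real sampler starts all blank except with negligible probability. Suppose it agrees with the symbolic sampler before step $k$. Then Step 1 applies, and each token of level $\ell\ge1$ has $\beta_k\le B_\ell+W$. A clean token with a compatible prediction has intensity zero. By Lemma 2, the next states can be coupled with negligible failure probability, unless a forced jump occurs. Step 2 and a union bound over $NK\le n^2$ updates finish the proof. □

### B.5 Proof of Lemma 3

Let $Y\sim\Pi$ be the labels before the random replacements. Let $\zeta=n^{-4}/\kappa$ be the probability of each nonzero key, so that $q\zeta=n^{-8}$. Write $\chi_i$ for the indicator that $Y^i$ agrees with the labels shown at $i$.

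Given $Y$, the data tokens are independent. The probability of compatibility at a non-blank coordinate is

$$\begin{array}{ll}
(1-\xi)\chi_i+\xi/q&\text{for a side symbol},\\[2pt]
(1-\xi)(1-n^{-4})\chi_i+\xi/|\mathcal C|&\text{for a clean token with key }0,\\[2pt]
(1-\xi)\big((1-\zeta)\chi_i+\zeta\big)+\xi\dfrac{\kappa+q}{q(\kappa+1)}&\text{for a cross with }j\ne0.
\end{array}$$

Each expression is proportional to $\chi_i+\theta_i/q$. The constant $\theta_i$ depends only on the kind of symbol. It is $\Theta(n^{-8})$ for a cross and $O(n^{-14})$ otherwise.

Suppose there are $m$ non-blank coordinates, and expand the product of these factors. The conditional law of $Y$ becomes a mixture, over sets $E$ of non-blank coordinates, of the laws $\Pi(\cdot\mid\text{agreement outside }E)$. The mixture weights are proportional to

$$\omega(E)=q^{m-|E|}\,\Pi(\text{agreement outside }E)\prod_{i\in E}\theta_i .$$

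For $E\ne\emptyset$, Lemma 1(a) gives $\omega(E)\le\prod_{i\in E}\theta_i$, with equality when the state has no clean token.

Suppose $Y$ agrees at $i$, or $i$ is blank. Then the token with labels $Y^i$ and key $0$ is compatible, and it has probability $1-O(n^{-4})$ given $Y$. Conditioning on compatibility can only increase this probability.

**Valid states.** If there is a blank, then $\omega(\emptyset)=1$. Otherwise $\omega(\emptyset)\ge1$, because each array in the support of $\Pi$ has probability at least $M^{-2}q^{-(N-1)}=q^{-N}$. The nonempty sets have total weight $O(n^{-7})$. Together with Lemma 1(a), this proves (a).

**Invalid states.** Here $\omega(\emptyset)=0$, and $\omega(E)=\prod_{i\in E}\theta_i$ otherwise. Sets of size at least two have relative weight $O(n^{-7})$. If there is a cross, the singletons outside $D$ have relative weight $O(n^{-5})$. So, up to these errors, $E$ is a uniform singleton in $D$. Its element is the blamed coordinate.

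The other $N-1$ shown labels are independent of the parameters $(\alpha,\alpha')$ in Lemma 1(a). Hence $Y$ has hidden label $y^i+\alpha+\alpha'$ at an unblamed coordinate. At the blamed coordinate, its labels on the shown and hidden sides are $y^i+z+\alpha$ and $y^i+z+\alpha'$. The first differs from $y^i$, since $z\notin A$.

A blamed side symbol can therefore be compatible only through a replacement, which is uniform. A blamed cross $(y^i,j)$ can be compatible through key $j$, with weight $(1-\xi)\zeta$, or through a replacement, with weight at most $2\xi/q$. The latter has relative probability $O(n^{-6})$. This proves (b). □

### B.6 Proof of Theorem 1

The construction has $S\le n^{O(1)}Q^{60}$ and $Td_{\max}=200\ln Q$. By (5) and the bound on incompatible mass, $1-p_T(a\mid a)$ is negligible for $a\in\mathcal C$. Hence $\mathrm{TV}(P_T,P)\le1/n$.

Multiplying all embeddings and $\varepsilon$ by $t$, and dividing all times by $t^2$, leaves the samplers and $hd_{\max}$ unchanged. It thus suffices to treat $\varepsilon=10/W$.

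By Proposition 2, we may analyze the symbolic sampler. Its jump times are independent of the labels and can be drawn in advance. They are independent across phases and i.i.d. across coordinates. The sampler uses $3N$ predictions, so treating Lemma 3 as exact changes probabilities by $O(n^{-3})$.

**Step 1: the first and last jumps of a phase are usually alone.** We show that each shares its step with another jump with probability $O(h)$, up to a negligible term. We may assume $h\le1/2$. We discard the negligible event that a forced jump occurs. In all other steps, $\rho_k\le h$.

If $m\ge2$ tokens remain before step $k$, then

$$\Pr(\text{all } m\text{ jump})=\rho_k^m\le h\cdot m\rho_k^{m-1}(1-\rho_k)=h\Pr(\text{exactly }m-1\text{ jump}).$$

The number of remaining tokens falls to exactly one at most once. Summing over $k$ bounds the failure probability for the last jump by $h$.

For the first jump, write $\lambda_k=\lambda(\beta_k-B_\ell)$ and $H_k=N\sum_{j<k}h_j\lambda_j$, where the sum runs over the steps of the phase. Since $\lambda'\le\lambda$, we have $\lambda_{j+1}-\lambda_j\le2h_j\lambda_j$. The first $\lambda_j$ of the phase is at most $2/Q$. Therefore

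$$N\rho_k\le hN\lambda_k\le h(1+2H_k).$$

Let $k^*$ be the first step with a jump. Then $\Pr(k^*\ge k)=e^{-H_k}$, so $\mathbb EH_{k^*}\le1$. Given $k^*=k$ and the lowest jumping coordinate, another coordinate jumps with probability at most $N\rho_k$. The failure probability is thus at most $3h$.

**Step 2: the fast sampler reaches a valid state.** Consider uniform routing on $\mathcal V_{\rm loss}$. Whatever the prediction, a jump produces a cross with $j=0$, or a flag, with probability at most $q/(\kappa+q)\le n^{-4}$. So the state stays ordinary through phase 2 with probability $1-O(n^{-3})$.

Suppose the last jump of phase 2 is alone, at coordinate $i$. This coordinate holds the only cross. If the state is valid, Lemma 3(a) gives it the new label $y^i+z+\alpha'$. If the state is invalid, the coordinate is blamed, and Lemma 3(b) gives the same formula. In both cases the new checksum is $\alpha'\in A$.

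Now consider nearest routing on $\mathcal V_{\rm gain}$. If the last jump of phase 3 is alone, Lemma 3(a) makes the resulting state valid. Phase 2 changes no side or label.

In both settings, with probability $1-O(h+n^{-3})$, phase 1 starts from a valid state of side symbols.

**Step 3: the fast sampler has the right law.** Apply the maps of Lemma 1(c) to the labels of all clean tokens and symbols, leaving keys and the indices $j$ fixed. This preserves $P$, compatibility and both routings. It therefore preserves the law of the symbolic sampler. Conditioned on the event at the end of Step 2 and on the sides, the shown labels are thus uniform on $\{y:\sum_iy^i\in A\}$.

Suppose the first jump of phase 1 is alone. By Lemma 3(a), it produces key $0$ and hidden label $y^i+z+\alpha'$, with $\alpha'$ independent of $y$. The state remains valid and now determines every hidden label. By the same lemma, all later jumps reveal these labels with key $0$. By Lemma 1(a), the resulting sequence has law $P^\circ$.

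Combining this with Step 1 and (2), the error is $O(h+n^{-3})$. This proves both upper bounds.

**Step 4: simultaneous switches make the slow sampler fail.** Consider nearest routing on $\mathcal V_{\rm loss}$ or uniform routing on $\mathcal V_{\rm gain}$. In the first setting, call every phase-2 jump a *switch*. In the second, call it a switch if it changes the side. This is decided by an independent fair coin, and the other jumps preserve the shown label. Condition on the jump times and the coins.

Each output token is compatible with its level-1 symbol. Hence the output lies outside the support of $P^\circ$ if phase 2 produces a flag $[j]$ with $j\ne0$. The same holds if phase 2 ends with side symbols whose checksum is outside $A$.

As in Step 2, phase 2 starts from an ordinary state with probability $1-O(n^{-3})$. In $\mathcal V_{\rm loss}$, a blamed cross that jumps lands on its nonzero flag, which already forces failure. Every other jumping cross lands on its predicted $V$ label. Condition on the blame decisions in a step that creates no flag. By Lemma 3, there are three relevant cases.

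- If the state is valid and at least two tokens switch, each adds $z+\alpha'$ to the checksum, with its own independent $\alpha'$.
- If the state is invalid and at least one token switches, each independently adds either $\alpha+\alpha'$ or a uniform element of $\mathbb G$.
- If no token switches, the checksum is unchanged.

In the first two cases, the new checksum lies in $A$ with probability at most $3/M$. This follows from Lemma 1(b) and from $|A|/|\mathbb G|=1/M$. At most $N$ steps contain a switch. Thus, if two tokens switch in the same step, the output leaves the support of $P^\circ$ except with probability $O(n^{-3})$.

**Step 5: the birthday bound.** Suppose $m$ tokens switch. Their jump steps are i.i.d. on at most $K$ values. By Maclaurin's inequality, the probability that these steps are distinct is largest for the uniform law. It is zero if $m>K$, and otherwise at most

$$\prod_{j<m}(1-j/K)\le e^{-m(m-1)/(2K)}.$$

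On $\mathcal V_{\rm loss}$ we have $m=N$, so two switches coincide with probability at least $\Psi$. On $\mathcal V_{\rm gain}$ we have $m\sim\mathrm{Bin}(N,1/2)$. Concavity of $1-e^{-t}$ gives

$$\mathbb E\big[1-e^{-m(m-1)/(2K)}\big]\ge\frac{\mathbb E[m(m-1)]}{N(N-1)}\,\Psi=\frac\Psi4.$$

By (2), the data lie in the support of $P^\circ$ with probability $1-O(n^{-3})$. This proves both lower bounds for sufficiently large $n$. □

### B.7 Proof of Corollary 1

Take $n=\lceil C'(N/\delta)^2\rceil$ for a large absolute constant $C'$, so that $1/n\le\delta/2$. The uniform grid with $K=\max\{100,\lceil2C^2\delta^{-1}\ln n\rceil\}$ has $K\le n$. On this grid, the fast rate has error at most $C^2(\ln n)/K+1/n\le\delta$.

Suppose the slow rate has error at most $\delta$. If $K>n$, the claimed bound is immediate. Otherwise Theorem 1 gives $\Psi\le8\delta\le2/5$. Hence

$$\frac{N(N-1)}{2K}=-\ln(1-\Psi)\le2\Psi\le16\delta.\qquad\square$$

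### B.8 Proof of Proposition 3

Outside the three windows, the estimates of Appendix B.3 show that one shell holds all but a negligible mass. The total KO flux is $\mathbb E[d(b,a)-d(b',a)]_+$ for independent $b,b'\sim p_\beta(\cdot\mid a)$, so it is negligible. By (1), so is the TO flux. Within $I_\ell$, the same estimates show that the flux from tokens outside $\mathcal S_\ell(a)$ is negligible for both rates.

For tokens in $\mathcal S_\ell(a)$, we apply Lemma 2. The intensities agree up to a negligible error, and so do the destination laws when $\ell=1,3$. When $\ell=2$, the average over $b\in\mathcal S_2(a)$ of the total variation distance between the two routings is

$$\frac{2\kappa q}{(\kappa+q)^2}\le2n^{-4}.$$

Up to a negligible error, the total flux in this window is at most $\int_{\mathbb R}\lambda(1-\lambda)=1$. The integral in the statement is therefore $O(n^{-4})$, which is at most $n^{-3}$ for large $n$.

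Finally, by Bayes' rule, the expected cost of the exact chain is the sum over coordinates of the data average of the conditional flux cost. The two expected costs thus differ by at most $Nn^{-3}\le n^{-2}$. □
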